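# A TIGHT CUBIC LOWER BOUND FOR MINIMIZATION BY MINIMIZER CUTS ON JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura and Tanaka (2007) minimize an M-convex function on an $n$-dimensional constant-parity jump system of size $\Phi$ with $O(n^4\log\Phi)$ function evaluations. Their domain reduction algorithm uses two facts about the function: local optimality implies global optimality, and a steepest descent step yields a minimizer cut. We determine how far these two facts can take any algorithm. For functions that satisfy both and have a unique minimizer, $\Theta(n^3\log\Phi)$ evaluations are necessary and sufficient for deterministic minimization, provided $n\ge32$ and $\Phi\ge n^{12}$. Randomized algorithms need $\Omega(n^3\log\Phi/\log^2(n\log\Phi))$ evaluations, provided $n\ge128$ and $\Phi\ge16$. The lower bounds hold on a known domain, allow arbitrary queries, and remain valid if steepest descent is promised to follow a shortest path to the minimizer. They concern this larger class of functions, not M-convex functions themselves.

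**Key words.** jump system, discrete convex function, minimizer cut, domain reduction, oracle complexity

**AMS subject classifications.** 90C10, 90C27, 68Q17

## 1. Introduction.

Jump systems, due to Bouchet and Cunningham [2], place matroids, integral base polyhedra, and degree sequences of subgraphs under one exchange axiom. Murota [7] defined M-convex functions on constant-parity jump systems, and Shioura and Tanaka [14] gave the first polynomial-time algorithm for minimizing them. The algorithm relies on two properties of the objective function [14, Theorems 4.8 and 4.9], taken from [7] and [9]:

- (local optimality) a vector with no better neighbor is a minimizer;
- (minimizer cut) the step to a best neighbor points toward a minimizer in each coordinate that it changes.

The same method also applies to functions that are not M-convex. Murota and Shioura [8] use it for a class of quasi-convex functions and obtain the same running time as [14], namely $O(n^4(\log\Phi)^2)$. Here $n$ is the dimension and $\Phi$ is the size of the domain.

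We ask how many evaluations are needed when only these two properties are known. We assume that the minimizer is unique, and call the resulting condition (CUT). The algorithm of [14] makes $O(n^2\log\Phi)$ iterations with $O(n^2)$ evaluations each. We show that one factor of $n$ can be saved and that, for deterministic algorithms and $\Phi\ge n^{12}$, nothing more can.

### 1.1. Bounds on the Number of Evaluations.

Section 3 gives a variant of domain reduction that uses $O(n^3\log\Phi)$ evaluations under (CUT).

Our main result, in Section 4.1, is a matching deterministic lower bound $\Omega(n^3\log\Phi)$ for $n\ge32$ and $\Phi\ge n^{12}$. A vector can have $\Theta(n^2)$ neighbors, and specifying the minimizer takes $\Theta(n\log\Phi)$ bits. The theorem says that these two costs multiply, even though the algorithm may query anywhere and sees exact values. The hard functions take integer values of $O(\log\Phi)$ bits. They also have the stronger *geodesic property*: every steepest descent path is a shortest path to the minimizer.

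In Section 4.2 we show, for $n\ge128$ and $\Phi\ge16$, that randomization can improve on $n^3\log\Phi$ by at most a factor $O(\log^2(n\log\Phi))$.

The hard functions need not be M-convex, so we claim no lower bound for M-convex minimization itself. Rather, an algorithm that beats these bounds must use some property of M-convex functions beyond local optimality, the minimizer cut stated above, and the geodesic property.

### 1.2. Related Work.

Domain reduction originates with Shioura [12]. For M-convex functions on base polyhedra, the scaling algorithms of Shioura [13] and Tamura [15] use $O(n^3\log(\Phi/n))$ evaluations, relying on further consequences of the exchange axiom. The geodesic property of M-convex functions is studied in [5, 9]; see also [8].

We know of no earlier lower bound under (CUT). With local optimality alone, exponentially many queries are needed already on the Boolean cube [1, 4]. Continuous convex functions can be minimized to relative error $\varepsilon$ with $O(n^2\log n\log(1/\varepsilon))$ values [11]. Nearly quadratic lower bounds in the continuous setting were recently proved by Kerger [3] for value oracles and by Vempala [16] for membership oracles. None of these results applies to (CUT).

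Our deterministic proof is a resisting-oracle argument in the tradition of [4, 10]. Its main ingredient is a way to modify a function while keeping all earlier answers and all steepest descent directions valid. The randomized proof borrows the Ramsey argument of Moran, Snir, and Manber [6] and the averaging principle of Yao [17].

## 2. Preliminaries on Jump Systems.

Let $V$ be a set of $n$ elements. We write $\chi_u$ for the unit vector of $u\in V$ and put $N_1=\{\pm\chi_u\mid u\in V\}$. For $x,y\in\mathbb Z^V$, let $x(V)$ be the sum of the components of $x$, let $\operatorname{supp}(x)$ be its support, and put
$$\operatorname{inc}(x,y)=\{s\in N_1\mid \|x+s-y\|_1<\|x-y\|_1\}.$$
A *box* is a product $B=\prod_u B(u)$ of nonempty finite integer intervals. We write $[a,b]$ for the box with lower corner $a$ and upper corner $b$, and $\operatorname{Box}(x,y)$ for the smallest box containing $x$ and $y$.

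A nonempty set $J\subseteq\mathbb Z^V$ is a *constant-parity jump system* if, for all $x,y\in J$ and $s\in\operatorname{inc}(x,y)$, some $t\in\operatorname{inc}(x+s,y)$ satisfies $x+s+t\in J$ and $y-s-t\in J$. A function $f:J\to\mathbb R$ is *M-convex* if $t$ can always be chosen so that, in addition,
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$
Throughout, $J$ is finite and its *size* $\Phi(J)=\max_{x,y\in J}\|x-y\|_\infty$ is at least 2.

A *neighbor* of $x\in J$ is a vector $z\in J$ with $\|z-x\|_1=2$. A *best neighbor* is a neighbor of least value. We consider two conditions on $f:J\to\mathbb R$.

**(CUT)** There is $x_*\in J$ such that, for every $x\in J\setminus\{x_*\}$, every best neighbor $z=x+s+t$ of $x$ (with $s,t\in N_1$) satisfies $f(z)<f(x)$ and $s,t\in\operatorname{inc}(x,x_*)$.

**(GEO)** There is $x_*\in J$ such that, for every $x\in J\setminus\{x_*\}$, every best neighbor $z$ of $x$ satisfies $f(z)<f(x)$ and $\|z-x_*\|_1=\|x-x_*\|_1-2$.

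In either case $x_*$ is the unique minimizer. Condition (GEO) implies (CUT), and the requirements differ only when $s=t$. Condition (GEO) is preserved by strictly increasing transformations of the values. It is also preserved by restriction to any box containing $x_*$, since best neighbors of $x$ lie in $\operatorname{Box}(x,x_*)$. Hence it holds on every domain that a domain reduction algorithm visits.

PROPOSITION 2.1 (cf. [5, 9]). *An M-convex function with a unique minimizer satisfies (GEO).*

*Proof.* Let $x\ne x_*$. The exchange inequality for $x$ and $x_*$ gives a neighbor better than $x$. Let $z=x+s+t$ be a best neighbor. If $-t\in\operatorname{inc}(z,x_*)$, the exchange inequality for $z$, $x_*$, and $-t$ gives $t'\in N_1$ with $x+s+t'\in J$ and $f(x+s+t')<f(z)$. This is impossible, since $x+s+t'$ is $x$ or a neighbor of $x$. The same holds for $-s$, and so $z\in\operatorname{Box}(x,x_*)$. $\square$

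We use the following subroutines. Each oracle call takes unit time.

THEOREM 2.2 ([14, Section 3 and Section 4.4.3]). *Given a membership oracle for $J$ and a vector in $J$, each of the following takes $O(n^2\log\Phi(J))$ time:*

(i) *computing the smallest box containing $J$;*

(ii) *finding a vector in $J\cap B$, for a box $B$ that meets $J$;*

(iii) *minimizing a linear function on such a set $J\cap B$.*

## 3. Domain Reduction with Fewer Iterations.

The algorithm of [14] is guaranteed to shorten a side of the current box by a fraction $1/n$ in each iteration. We halve a side instead, by moving toward the center of the box before cutting.

**Algorithm CENTERED_REDUCTION**

**Step 0:** Let $[a,b]$ be the smallest box containing $J$.

**Step 1:** Put $c=\lfloor(a+b)/2\rfloor$ and find $x_0\in J\cap[a,b]$. Let $x$ minimize $\|x-c\|_1$ on $J\cap\operatorname{Box}(x_0,c)$.

**Step 2:** Evaluate $f$ at $x$ and its neighbors. If no neighbor is better than $x$, output $x$ and stop.

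**Step 3:** Let $z=x+s+t$ be a best neighbor. For each $e\in\{s,t\}$, set $a(u):=x(u)+1$ if $e=\chi_u$, and $b(u):=x(u)-1$ if $e=-\chi_u$. Return to Step 1.

THEOREM 3.1. *Suppose that $f$ satisfies (CUT), and that a membership oracle for $J$ and a vector in $J$ are given. Then CENTERED_REDUCTION finds the minimizer with $O(n^3\log\Phi(J))$ evaluations of $f$, in $O(n^3(\log\Phi(J))^2)$ time.*

*Proof.* By (CUT), the box always contains $x_*$, and the algorithm stops only at $x_*$.

The choice of $x$ gives $J\cap\operatorname{Box}(x,c)=\{x\}$. Thus $z\notin\operatorname{Box}(x,c)$ in Step 3, so $e^Tz>e^Tc$ for some $e\in\{s,t\}$. The new bound in direction $e$ is
$$e^Tx+1\ \ge\ e^Tz-1\ \ge\ e^Tc.$$
Since also $x\in[a,b]$, the width $W$ of this side becomes at most $\min\{W-1,\lceil W/2\rceil\}$. This happens at most $\lceil\log_2\Phi(J)\rceil+1$ times for each side, so there are $O(n\log\Phi(J))$ iterations.

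Each iteration makes at most $2n^2+1$ evaluations. The objective in Step 1 is linear on $\operatorname{Box}(x_0,c)$, so Theorem 2.2 gives the time bound. $\square$

## 4. Lower Bounds for Minimization by Minimizer Cuts.

In this section the domain is
$$J=\{x\in\{0,1,\dots,\Phi\}^V\mid x(V)\text{ is even}\}.$$
This is a constant-parity jump system of size $\Phi$. It is known to the algorithm, so we may assume that all queries lie in $J$. Only evaluations of $f$ are counted.

### 4.1. A Tight Bound for Deterministic Algorithms.

THEOREM 4.1. *Let $n\ge32$ and $\Phi\ge n^{12}$. A deterministic algorithm that finds the minimizer of every integer-valued function on $J$ satisfying (GEO) makes at least*
$$\left\lfloor\frac{n^2}{1024}\right\rfloor\left\lfloor\frac{n\lfloor\log_9\Phi\rfloor}{8}\right\rfloor$$
*evaluations in the worst case.*

Together with Theorem 3.1, this settles the order of the deterministic complexity.

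COROLLARY 4.2. *For $n\ge32$ and $\Phi\ge n^{12}$, deterministic minimization on $J$ takes $\Theta(n^3\log\Phi)$ evaluations, both under (CUT) and under (GEO).*

We first introduce the operation used by the adversary. All boxes below lie in $\{0,\dots,\Phi\}^V$. For a box $B$, let $d^B_u(x)$ be the distance from $x(u)$ to $B(u)$, and put $d^B=\sum_{u\in V}d^B_u$. A step $s\in N_1$ *approaches* $B$ at $x$ if $d^B(x+s)<d^B(x)$. Such a step also approaches every box contained in $B$.

We say that $f$ is *guided toward $B$ at $x$* if every best neighbor $z$ of $x$ satisfies
$$f(z)<f(x),\qquad d^B(z)=d^B(x)-2.$$
This remains true when $B$ is replaced by a smaller box. Condition (GEO) says that $f$ is guided toward $\{x_*\}$ at every $x\ne x_*$.

A *gauge for $B$* is a function obtained by finitely many minima and maxima from the constant 0 and the functions $d^{B'}_u$ with $B'\supseteq B$ and $u\in V$. A gauge for $B$ is also a gauge for every smaller box. Every gauge $\mu$ for $B$ satisfies
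$$\mu(x+s)-\mu(x)\in\begin{cases}\{-1,0\}&\text{if $s$ approaches $B$ at $x$},\\ \{0,1\}&\text{otherwise}.\end{cases}\tag{4.1}$$
Indeed, (4.1) holds for each $d^{B'}_u$ and is preserved by minima and maxima.

Let $\mu$ be a gauge for $B$, and let $T\subseteq V$ and $Y\subseteq J$. Call an integer $r$ *free* if no $y\in Y$ has $\mu(y)\in\{r-1,r\}$. For a free $r$, put
$$U=\{x\in J\mid\mu(x)\le r\},\qquad g=\sum_{u\in T}d^B_u,$$
and define the *patch* of $f$ by
$$f'(x)=\begin{cases}g(x)-n\Phi-1+\min_J f&(x\in U\setminus Y),\\ f(x)&(\text{otherwise}).\end{cases}\tag{4.2}$$
Patching keeps the values on $Y$, and every new value is smaller than every old value.

LEMMA 4.3 (patching). *The function $f'$ is guided toward $B$ at $x\in J$ in each of the following cases:*

(i) *$x\in U$, and some neighbor $z\notin Y$ of $x$ has $g(z)=g(x)-2$;*

(ii) *$x\notin U$, some neighbor of $x$ lies in $U$, and $g(x)\ge2$;*

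(iii) *neither $x$ nor any of its neighbors lies in $U$, and $f$ is guided toward $B$ at $x$.*

The proof is deferred to Section 4.3.1.

We now fix the parameters
$$\ell=\lfloor\log_9\Phi\rfloor,\quad m=\lfloor n^2/1024\rfloor,\quad R=\lfloor n\ell/8\rfloor,\quad q=Rm,\quad \rho=(R+1)(2q+2).$$
We have $3^\ell>\sqrt\Phi/3\ge n^6/3$, and hence $n^4\le3\cdot3^{2\ell/3}$. Also $\ell^2\le5\cdot3^{\ell/3}$. Therefore
$$2\rho\le16R^2m\le\frac{n^4\ell^2}{4096}\le3^\ell.\tag{4.3}$$

The adversary maintains a function $f$, a box $B$ of candidates for the minimizer, a gauge $\mu$, a threshold $\tau$, and the set $Y$ of queried vectors. The function may fail to be guided only where $\mu\le\tau$. A vector $y\in Y$ is *live* if $\mu(y)\le\rho$.

**Procedure ADVERSARY**

**Step 0:** Set $f:=0$, $\mu:=0$, $\tau:=0$, $Y:=\emptyset$, and $B:=\{0,\dots,9^\ell-1\}^V$.

**Step 1:** Repeat the following round $R$ times.

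- **Step 1-1:** Answer the next $m$ queries according to $f$, and add them to $Y$.
- **Step 1-2:** Choose a free integer $r$ with $\tau\le r\le\tau+2q$.
- **Step 1-3:** Choose a set $T$ of four elements $u$ with $|B(u)|>3^\ell$, such that $T\ne\operatorname{supp}(y-y')$ for all live $y,y'$.
- **Step 1-4:** For each $u\in T$, replace $B(u)$ by its lowest or its highest third. Make these choices so that at least $1/16$ of the live vectors $y$ satisfy $\min_{u\in T}d^B_u(y)>\rho$.
- **Step 1-5:** Replace $f$ by its patch (4.2). Then set $\mu:=\max\{\mu,\min_{u\in T}d^B_u\}$ and $\tau:=r+2$.

**Step 2:** Choose $x_*\in J\cap B$ such that $|x_*(u)-y(u)|\ge3$ for all $u\in V$ and $y\in Y$. Choose $r$ as in Step 1-2. Output the patch of $f$ for the box $\{x_*\}$ and $T=V$.

LEMMA 4.4. *All choices in Step 1 are possible. After $j$ rounds:*

(a) *$f$ agrees with all answers given, and $\mu$ is a gauge for $B$;*

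(b) *$0\le\tau\le j(2q+2)$;*

(c) *at most $15m$ vectors are live;*

(d) *$f$ is guided toward $B$ at every $x\in J$ with $\mu(x)>\tau$.*

*Proof.* The assertions hold for $j=0$. Assume that they hold at the start of a round. After Step 1-1 there are at most $16m$ live vectors.

Each member of $Y$ excludes two values of $r$, and $|Y|\le q$. Thus Step 1-2 is possible. By (b) we have $r\le\rho$, so every vector of $Y\cap U$ is live.

An element becomes ineligible in Step 1-3 only after its side has been trisected $\ell$ times. Fewer than $4R\le n\ell/2$ trisections have taken place, so more than $n/2$ elements are eligible. They form at least $(n/8)^4=n^4/4096$ sets of size four. Each pair of live vectors excludes at most one such set, and
$$\binom{16m}{2}<128m^2\le\frac{n^4}{8192}.$$
Thus Step 1-3 is possible.

For $u\in T$, the middle third of $B(u)$ has at least $3^\ell\ge2\rho$ elements by (4.3). Every integer is therefore at distance more than $\rho$ from one of the two outer thirds. So each live vector satisfies the inequality in Step 1-4 for at least one of the 16 choices, and some choice serves at least $1/16$ of them. These vectors cease to be live in Step 1-5. Since $\mu$ never decreases, (c) follows. Assertions (a) and (b) are immediate.

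It remains to prove (d). Let $B$ be the new box, and let $\mu$ and $\tau$ denote the gauge and threshold before Step 1-5. Suppose that the new gauge exceeds $r+2$ at $x$.

[Case 1: $\mu(x)>r+2$] By (4.1), neither $x$ nor any neighbor lies in $U$. Since $\mu(x)>\tau$, Lemma 4.3 (iii) applies.

[Case 2: $\mu(x)\le r+2$] Then $d^B_u(x)>0$ for all four $u\in T$, so $g(x)\ge4$. If $x\notin U$, then $\mu(x)>r\ge\tau$, and Lemma 4.3 (ii) or (iii) applies.

If $x\in U$, let $s_1,\dots,s_4$ be the steps that approach $B$ at $x$ in the four coordinates of $T$. The neighbors
$$x+s_1+s_2,\qquad x+s_3+s_4$$
lie in $U$ by (4.1), and both have $g$-value $g(x)-2$. Their difference has support $T$, so they cannot both be live. Hence one of them is outside $Y$, and Lemma 4.3 (i) applies. $\square$

LEMMA 4.5. *The choices in Step 2 are possible. The output agrees with all answers and satisfies (GEO), with minimizer $x_*\notin Y$.*

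*Proof.* Each side of $B$ has at least $2\rho$ elements, and hence at least $\rho>5q$ even ones. At most $5q$ values are excluded in each coordinate, so $x_*$ can be chosen with all coordinates even. A free $r$ exists as before, and $r\le\rho$ by Lemma 4.4 (b). Thus $|Y\cap U|\le15m$.

We now have $g(x)=\|x-x_*\|_1$. Let $x\in J\setminus\{x_*\}$, so that $g(x)\ge2$ by parity. If $x\notin U$, then Lemma 4.3 (ii) or (iii) applies, by Lemma 4.4 (d).

Suppose that $x\in U$. There is a neighbor $z$ with $g(z)=g(x)-2$, and all such neighbors lie in $U$ by (4.1). If $x$ has no neighbor in $Y$, Lemma 4.3 (i) applies. If it has one, then $x$ differs from $x_*$ in every coordinate, by the choice of $x_*$. In that case there are at least $\binom n2>15m$ such neighbors $z$. One of them is outside $Y$, and Lemma 4.3 (i) applies again. $\square$

*Proof of Theorem 4.1.* Run the algorithm against ADVERSARY. If it stops after fewer than $q$ evaluations, submit its output as each of the remaining queries. By Lemma 4.5, the answers come from an integer-valued function satisfying (GEO) whose minimizer was never queried. On this function the algorithm either makes at least $q$ evaluations or gives a wrong output. $\square$

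Each patch lowers the minimum by at most $n\Phi+1$. The hard function therefore has values in $[-(R+1)(n\Phi+1),0]$, which take $O(\log\Phi)$ bits since $\Phi\ge n^{12}$.

### 4.2. A Nearly Tight Bound for Randomized Algorithms.

THEOREM 4.6. *Let $n\ge128$ and $\Phi\ge16$. Suppose that a randomized algorithm makes fewer than $q$ evaluations and, for every integer-valued function on $J$ satisfying (GEO), outputs the minimizer with probability at least $2/3$. Then*
$$q\ \ge\ \frac{n^3\ln\Phi}{1280\,\ln^2(20n^5\ln\Phi)}.$$

We regard the algorithm as making exactly $q$ queries, the last of which is its output. An algorithm is *order-based* if each query depends only on the earlier queries and on the relative order, including ties, of their values.

LEMMA 4.7. *Under the hypothesis of Theorem 4.6, for every distribution on finitely many functions satisfying (GEO), some deterministic order-based algorithm with $q$ queries succeeds with probability at least $3/5$.*

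The proof is deferred to Section 4.3.2. It uses very large function values, so Theorem 4.6 makes no claim about their bit length.

*Proof of Theorem 4.6.* Every vector of $J$ can be the minimizer, so $q\ge2$. We may assume that $q\le n^3\ln\Phi$. Put
$$\lambda=\ln(20n^2q),\qquad p=\min\{1,16\lambda/n^2\},\qquad h=\lfloor10pq\rfloor.$$

Choose $x_*\in J$ uniformly. Independently, form $\Lambda\subseteq J$ by including each vector with probability $p$, independently of the others. For $x\ne x_*$, let $F(x)$ be the nonempty set of neighbors $z$ with $\|z-x_*\|_1=\|x-x_*\|_1-2$. Call $x$ *uncovered* if $F(x)\cap\Lambda=\emptyset$. Define
$$\Lambda^+=\Lambda\cup\{x_*\}\cup\bigcup_{x\text{ uncovered}}F(x),\qquad
f(x)=\begin{cases}\|x-x_*\|_1&(x\in\Lambda^+),\\ n\Phi+1&(\text{otherwise}).\end{cases}$$
For each $x\ne x_*$, some member of $F(x)$ has value $\|x-x_*\|_1-2$. The vector $x$ and its neighbors outside $F(x)$ have larger values. Hence $f$ satisfies (GEO).

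Take the algorithm of Lemma 4.7 for this distribution. Define $f^\circ$ like $f$, with $\Lambda$ in place of $\Lambda^+$, and let $y_1,\dots,y_q$ be the queries made on $f^\circ$. The runs on $f$ and $f^\circ$ coincide unless some $y_i$ lies in $\Lambda^+\setminus\Lambda$. So success on $f$ implies that some $y_i$ equals $x_*$ or lies in $F(x)$ for an uncovered $x$. This implies one of the following events:

(A) some $y_i$ agrees with $x_*$ in at least $n/2$ coordinates;

(B) some $y_i$ lies in $F(x)$ for an uncovered $x$ with $|F(x)|\ge n^2/16$.

Indeed, if (A) fails and $y_i\in F(x)$, then $x$ differs from $x_*$ in more than $n/2-2$ coordinates. Hence $|F(x)|\ge(n/2-2)(n/2-3)/2\ge n^2/16$.

To bound (B), fix $x_*$. If (B) holds for $x$, consider the first $i$ with $y_i\in F(x)$. The vector $y_i$ is determined by which earlier queries lie in $\Lambda$, and it has at most $2n^2$ neighbors. Condition on this history. A neighbor $x$ whose set $F(x)$ contains no earlier query is uncovered with probability $(1-p)^{|F(x)|}$. Therefore
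$$\Pr[\mathrm B]\le2n^2q\,(1-p)^{n^2/16}\le\frac1{10}.\tag{4.4}$$

Let $H$ be the number of distinct queried vectors in $\Lambda$. Each new query lies in $\Lambda$ with conditional probability $p$, so Markov's inequality gives
$$\Pr[H>h]\le\frac1{10}.\tag{4.5}$$

Next fix $\Lambda$ and let $x_*$ vary. The runs on $f^\circ$ form a tree. It branches only at a new query in $\Lambda$, and then in fewer than $2q$ ways, since the algorithm is order-based. Thus at most $(2q)^h$ runs have $H\le h$, and they contain at most $q(2q)^h$ vectors in total.

Since $|J|\ge(\Phi+1)^n/2$, a fixed vector agrees with $x_*$ in at least $n/2$ coordinates with probability at most $2^{n+1}(\Phi+1)^{-n/2}\le2\Phi^{-n/4}$. Hence
$$\Pr[\mathrm A\text{ and }H\le h]\le(2q)^{h+1}\Phi^{-n/4}.\tag{4.6}$$

The success probability is at least $3/5$, so (4.4)–(4.6) give $(2q)^{h+1}\ge\frac25\Phi^{n/4}$. As $q\ge2$, it follows that
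$$(h+2)\ln(2q)\ge\frac n4\ln\Phi.$$
For $n\ge128$ and $\Phi\ge16$ we have $2\ln(2q)\le2\ln(2n^3\ln\Phi)\le(n/8)\ln\Phi$. Consequently,
$$\frac n8\ln\Phi\le h\ln(2q)\le\frac{160\,q\lambda^2}{n^2}.$$
The theorem follows from $\lambda\le\ln(20n^5\ln\Phi)$. $\square$

We do not know whether the logarithmic loss in Theorem 4.6 is necessary.

### 4.3. Proofs.

#### 4.3.1. Proof of the Patching Lemma.

We prove Lemma 4.3. A unit step changes $g$ by at most one, and a step that decreases $g$ approaches $B$.

(i) Both steps from $x$ to $z$ decrease $g$, so $z\in U\setminus Y$ by (4.1). Thus $z$ receives a new value. Every best neighbor $z'$ then also has a new value, and $g(z')\le g(z)=g(x)-2$. Hence both steps from $x$ to $z'$ approach $B$. Moreover $f'(z')<f'(x)$, whether $x$ has a new value or an old one.

(ii) We have $\mu(x)\ge r+1$. By (4.1), each neighbor of $x$ in $U$ has $\mu$-value $r-1$ or $r$. Since $r$ is free, none of these neighbors is in $Y$. So the best neighbors of $x$ are exactly the neighbors in $U$ that minimize $g$, and they are better than $x$.

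Let $z$ be one of them, and suppose that $d^B(z)\ne d^B(x)-2$. We can write $z=x+s+t$ so that $t$ does not approach $B$ at $x+s$. If the two steps are in different coordinates, this is a matter of ordering them. If $s=t$, it holds because the first step approaches $B$ whenever the second does. It follows that
$$\mu(x+s)\le\mu(z)\le r,\qquad 1\le g(x+s)\le g(z).$$

Choose $t'\in N_1$ with $g(x+s+t')=g(x+s)-1$, and put $z'=x+s+t'$. The step $t'$ approaches $B$, so $z'\in J$ and $\mu(z')\le r$. In particular $z'\ne x$. Thus $z'$ is a neighbor of $x$ in $U$ with $g(z')<g(z)$, a contradiction.

(iii) The values at $x$ and at its neighbors are unchanged. $\square$

#### 4.3.2. Reduction to Order-Based Algorithms.

We prove Lemma 4.7, following the method of [6].

A *history* is a sequence $\eta=((y_1,\alpha_1),\dots,(y_k,\alpha_k))$ with $k<q$, where $y_i\in J$ and the $\alpha_i$ are positive integers. Let $P_\eta$ be the distribution of the next query, given that the algorithm asks $y_1,\dots,y_k$ when fed these answers. If this event has probability zero, choose $P_\eta$ arbitrarily. The *type* of $\eta$ consists of its queries and the relative order of its values. There are finitely many types.

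Put $\delta=1/(15q|J|)$. For $1\le j<q$, a set of $j$ positive integers determines exactly one history of each type with $j$ distinct values. Color the set by the table of numbers $\lfloor P_\eta(y)/\delta\rfloor$, indexed by these types and by $y\in J$. There are finitely many colors. Applying the infinite Ramsey theorem for $j=1,\dots,q-1$ in turn gives an infinite set $Z$ on which each coloring is constant. Thus
$$|P_\eta(y)-P_{\eta'}(y)|\le\delta\qquad(y\in J)$$
whenever $\eta$ and $\eta'$ have the same type and all their values lie in $Z$.

Define a randomized order-based algorithm as follows. It replaces the distinct values seen so far, in order, by the smallest elements of $Z$, and draws its next query from $P_\eta$ for the resulting history $\eta$.

Let $f$ satisfy (GEO), and let $\varphi$ be a strictly increasing map from $f(J)$ into $Z$. Then $\varphi\circ f$ satisfies (GEO) with the same minimizer. The new algorithm on $f$ and the original algorithm on $\varphi\circ f$ can be coupled so that they first diverge at any given query with probability at most $|J|\delta$. The new algorithm therefore succeeds on $f$ with probability at least
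$$\frac23-q|J|\delta=\frac35.$$
Averaging over the given distribution and fixing the random choices completes the proof. $\square$
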